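# Online experiment design with a limited number of branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic, noise-free input-state experiments on an unknown controllable system with $n$ states, $m$ inputs and arbitrary initial state. Identification takes $nm+n+m$ samples with an input fixed in advance, and $n+m$ samples with an online design. Known online designs use both feedback and case distinctions, and we ask which of the two accounts for the saving. We prove that a design made of $N$ continuous branches, each invariant under a sign change of the state, needs at least $m+\lceil n(m+1)/N\rceil$ samples. A design that only selects online among $N$ precomputed signals meets this bound up to $(2n-1)\lceil\log_2N\rceil$ samples. Thus, while $N\log N$ is small compared with $m$, each binary decision essentially halves the length. Similar bounds hold for stabilization. For single-input identification we find the exact length for every $N$ without sign invariance. For $m>n+1$, that assumption cannot be dropped.

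**Keywords:** Experiment design, universal inputs, data informativity, topological complexity.

## 1. Introduction

A data-driven method can only succeed if the experiment behind it was rich enough. Since the system is unknown when the experiment is planned, this has to be guaranteed for a whole class of systems, preferably with few samples.

The offline solution comes from the fundamental lemma of Willems et al. (2005). An input that is persistently exciting of order $n+1$ identifies every controllable system from input-state data. Shakouri et al. (2025b) proved the converse, so the shortest such *universal* input has $nm+n+m$ samples. Shorter offline experiments are available under other prior knowledge (Shakouri et al., 2026) or from a zero initial state (Peregudin and Dinh, 2026).

An *online* design computes each input from the states measured so far. In this way, van Waarde (2021) reduced the length to the minimum possible value $n+m$. There are versions for input-output data (Camlibel et al., 2025), stabilizable systems (Gramlich and Ebenbauer, 2023) and noisy data (Wang et al., 2026). Shakouri et al. (2025a) treat the offline and online approaches side by side, with controllability or stabilizability as prior knowledge.

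Algorithm 1 of the last paper differs from a universal input in two ways. It feeds the state back, and it *branches* on rank tests at every step. Which of these makes the experiment short? Could the tests be replaced by a continuous formula, and if not, what is one test worth? To our knowledge, these questions have not been studied.

In this work, we show that for designs that ignore the overall sign of the state, the saving is due to branching. Without branching, such a design cannot identify all controllable systems even one sample sooner than a universal input. With $N$ branches, the term $n(m+1)$ of the offline length can at best be divided by $N$. Our main construction achieves this division, up to an additive term of order $n\log N$, with only $\lceil\log_2N\rceil$ bits of feedback (Theorem 9). The difficulty is that each decision must be made before the system is known and cannot be undone. The last samples are much more expensive: a design that selects among precomputed signals needs at least $2^{\min\{n,m\}}$ of them to reach length $n+m$ (Theorem 10). We then consider stabilization and designs without sign invariance.

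Counting branches by means of cohomology is an idea of Smale (1987). Ullrich (2026) obtains a related logarithmic bound for recovering a vector from adaptive continuous measurements. As in Shakouri et al. (2025b), our hard systems have a fixed state matrix, while the input matrix and the initial state vary. Proving that generic experiments suffice by counting dimensions follows Sontag (2002). Here, the count is carried out over a whole decision tree.

## 2. Preliminaries

### 2.1 Notation and basic terminology

For a signal $v$, the vector $v_{[i,j]}$ stacks $v(i),\dots,v(j)$, and the matrix $V_{[i,j]}$ has these samples as its columns. An empty matrix has image $\{0\}$. Unit vectors are denoted by $e_i$. A signal $v_{[0,T-1]}$ is *persistently exciting of order $k$* if $[\,v_{[0,k-1]}\ \cdots\ v_{[T-k,T-1]}\,]$ has full row rank.

Let $n,m\geq1$ be known. We write $\mathcal M$ for the set of all real pairs $(A,B)$ defining a system
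$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m.$$
The controllable and stabilizable pairs form the sets $\Sigma_{\rm cont}$ and $\Sigma_{\rm stab}$. The smallest $A$-invariant subspace containing $\operatorname{im}M$ is denoted by $\mathcal R(A,M)$.

### 2.2 Data informativity and universal designs

For data $\mathcal D=(u_{[0,T-1]},x_{[0,T]})$, let $\Sigma_{\mathcal D}$ be the set of systems that have $\mathcal D$ as a trajectory. The data are *consistent* if $\Sigma_{\mathcal D}\neq\varnothing$. Given prior knowledge $\Sigma_{\rm pk}\subseteq\mathcal M$, they are *$\Sigma_{\rm pk}$-informative for identification* if $\Sigma_{\mathcal D}\cap\Sigma_{\rm pk}$ has exactly one element. They are *$\Sigma_{\rm pk}$-informative for stabilization* if one gain $K$ makes $A+BK$ Schur throughout this set. Define
$$\mathcal V_t:=\operatorname{im}X_{[0,t]},\qquad \mathcal W_t:=\operatorname{im}\begin{bmatrix}X_{[0,t-1]}\\ U_{[0,t-1]}\end{bmatrix},\qquad \delta_t:=\dim\mathcal V_t+m-\dim\mathcal W_t.$$
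The *defect* $\delta_t$ is the codimension of $\mathcal W_t$ in $\mathcal V_t\times\mathbb R^m$. We call $\mathcal D$ *saturated* if $\delta_T=0$.

The following facts are collected from Shakouri et al. (2025a, Thm. 3, Props. 11 and 12, Lem. 13). They build on van Waarde et al. (2020), Yu et al. (2021) and Shakouri et al. (2025c).

**Proposition 1.** *Let $(A,B)\in\Sigma_{\mathcal D}$.*

*(a) If $(A,B)\in\Sigma_{\rm cont}$, then $\mathcal D$ is $\Sigma_{\rm cont}$-informative for identification if and only if $\dim\mathcal W_T=n+m$.*

*(b) If $(A,B)\in\Sigma_{\rm cont}$ and $\mathcal D$ is $\Sigma_{\rm cont}$-informative for stabilization, then $\operatorname{rank}X_{[0,T-1]}=n$.*

*(c) $\mathcal D$ is saturated if and only if $\mathcal W_T=\mathcal R(A,[B\ \ x(0)])\times\mathbb R^m$. This holds if the input is persistently exciting of order $n+1$.*

*(d) If $(A,B)\in\Sigma_{\rm stab}$ and $\mathcal D$ is saturated, then $\mathcal D$ is $\Sigma_{\rm stab}$-informative for stabilization.*

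A *design* of length $T$ is a tuple $\pi=(\pi_0,\dots,\pi_{T-1})$ of maps $\pi_t:\mathbb R^{n(t+1)}\to\mathbb R^m$, applied as $u(t)=\pi_t(x_{[0,t]})$. It is *$\Sigma_{\rm pk}$-universal* for identification, or for stabilization, if it produces $\Sigma_{\rm pk}$-informative data for that purpose from every system in $\Sigma_{\rm pk}$ and every initial state. Universal inputs correspond to constant maps $\pi_t$.

**Definition 2 (Branches).** A design $\pi$

(i) *has $N$ branches* if $\mathbb R^{nT}$ is a union of sets $\Omega_1,\dots,\Omega_N$ such that, for all $j$ and $t$, the restriction of $\pi_t$ to $\{x_{[0,t]}\mid x_{[0,T-1]}\in\Omega_j\}$ is continuous;

(ii) *has $N$ symmetric branches* if, in addition, $\Omega_j=-\Omega_j$ and $\pi_t(-x_{[0,t]})=\pi_t(x_{[0,t]})$;

(iii) *uses $N$ signals* if the induced map $x_{[0,T-1]}\mapsto u_{[0,T-1]}$ takes at most $N$ values.

The sets $\Omega_j$ need no regularity. An algorithm that performs at most $b$ binary tests per run, and otherwise continuous operations, has $2^b$ branches. The branches are symmetric if the states enter only through inner products $x(i)^\top x(j)$. This covers rules based on the ranks, kernels or singular values of the state and input-state data matrices.

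### 2.3 Problem statement

Consider designs that are $\Sigma_{\rm cont}$-universal for identification. Let $T_N(n,m)$ be the least length of such a design with $N$ symmetric branches. Let $\bar T_N(n,m)$ be the least length of one that uses $N$ signals.

**Problem 1.** Determine how $T_N(n,m)$, $\bar T_N(n,m)$ and their counterparts for stabilization decrease with $N$.

## 3. Branching Designs for Identification

We first show that universality amounts to saturation. Each step $t$ of a consistent dataset is of one of three types:

- It is *idle* if $(x(t),u(t))\in\mathcal W_t$. Then $x(t+1)$ is determined by the earlier data and $u(t)$, and it lies in $\mathcal V_t$. The defect is unchanged.
- It is *expanding* if it is not idle and $x(t+1)\notin\mathcal V_t$. The defect is unchanged.
- It is *closing* if it is not idle and $x(t+1)\in\mathcal V_t$. The defect drops by one.

If the step is not idle, then every value of $x(t+1)$ gives consistent data. Initially, $\delta_0=m$ if $x(0)=0$, and $\delta_0=m+1$ otherwise.

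**Lemma 3.** *If $\mathcal D$ is consistent and not saturated, then $\Sigma_{\mathcal D}$ contains a controllable system.*

*Proof.* If $\delta_t\geq1$, then some input makes step $t$ non-idle. Otherwise $\{x(t)\}\times\mathbb R^m\subseteq\mathcal W_t$, which gives $\mathcal W_t=\mathcal V_t\times\mathbb R^m$. We can therefore extend $\mathcal D$ by expanding steps until $\mathcal V_t=\mathbb R^n$, and then by closing steps until $\delta_t=1$. Choose one more non-idle input $u(t)$. Then $\mathcal W_{t+1}=\mathbb R^{n+m}$, so $t\geq n$.

Consider the pairs $(\lambda,w)\in\mathbb C\times\mathbb C^n$ with $w^\top x(s)=\lambda^s$ for $s=0,\dots,t$. There are at most $n$ of them, because $X_{[0,t]}$ has full row rank $n$ and any $n+1$ distinct vectors $(1,\lambda,\dots,\lambda^t)$ are independent. Choose $x(t+1)\in\mathbb R^n$ such that $w^\top x(t+1)\neq\lambda^{t+1}$ for each pair. Let $(A,B)$ be consistent with the extended data.

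Suppose that $w\neq0$, $w^\top A=\lambda w^\top$ and $w^\top B=0$. Then $w^\top x(s)=\lambda^sw^\top x(0)$ for all $s\leq t+1$. As the states span $\mathbb R^n$, we can scale $w$ to have $w^\top x(0)=1$. This contradicts the choice of $x(t+1)$. By the Hautus test, $(A,B)$ is controllable. ∎

**Lemma 4.** *A design is $\Sigma_{\rm cont}$-universal for identification if and only if it produces saturated data from every system in $\mathcal M$ and every initial state.*

*Proof.* Sufficiency follows from Proposition 1(a) and (c). Suppose that the design produces unsaturated data from some system. By Lemma 3, it produces the same data from a controllable system. Since $\dim\mathcal W_T<n+m$, the design is not universal. ∎

### 3.1 A lower bound

We need a statement of Borsuk–Ulam type for piecewise continuous maps. Recall that $H^*(\mathbb{RP}^{d-1};\mathbb Z_2)=\mathbb Z_2[a]/(a^d)$, where $1+a$ is the total Stiefel–Whitney class of the tautological line bundle $\gamma$. Total classes multiply under direct sums and vanish in degrees above the rank (Milnor and Stasheff, 1974, §4).

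**Lemma 5.** *Let the unit sphere $S^{d-1}$ be a union of sets $P_1,\dots,P_N$ with $P_j=-P_j$. Let $F:S^{d-1}\to\mathbb R^{(r+1)\times s}$ have full row rank everywhere and satisfy $F(-p)=JF(p)$, where $J=\operatorname{diag}(-1,I_r)$. If the restriction of $F$ to each $P_j$ is continuous, then $N(s-r)\geq d$.*

*Proof.* We first pass to open sets. Fix $j$. For $p\in P_j$, take an open ball $\mathcal B_p$ of full row rank matrices centered at $F(p)$. Choose $\rho_p=\rho_{-p}>0$ such that $F(p')\in\mathcal B_p$ whenever $p'\in P_j$ and $\|p'-p\|<2\rho_p$. Let $O_j$ be the union of the sets $\{y\in S^{d-1}\mid\|y-p\|<\rho_p\}$, and let $(\phi_p)$ be a locally finite partition of unity subordinate to them. By averaging, we may assume that $\phi_{-p}(-y)=\phi_p(y)$. Then
$$F_j(y):=\sum_{p\in P_j}\phi_p(y)F(p)$$
is continuous on $O_j$ and satisfies $F_j(-y)=JF_j(y)$. Among the points with $\phi_p(y)>0$, take one with the largest $\rho_p$. All the others are at distance less than $2\rho_p$ from it. Hence $F_j(y)\in\mathcal B_p$, and $F_j(y)$ has full row rank.

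Let $\bar O_j$ be the image of $O_j$ in $\mathbb{RP}^{d-1}$. Over $\bar O_j$, the rows of $F_j$ span a subbundle of the trivial bundle $\mathbb R^s$ that is isomorphic to $\gamma\oplus\mathbb R^r$. Its orthogonal complement has rank $s-r-1$ and total class $1+a+a^2+\cdots$. Thus $a^{s-r}$ vanishes on $\bar O_j$ and lifts to $H^*(\mathbb{RP}^{d-1},\bar O_j;\mathbb Z_2)$. The open sets $\bar O_j$ cover $\mathbb{RP}^{d-1}$, so the product of the $N$ lifts is zero. Therefore $a^{N(s-r)}=0$, which means that $N(s-r)\geq d$. ∎

**Proposition 6.** *If a design of length $T$ with $N$ symmetric branches is $\Sigma_{\rm cont}$-universal for identification, then $N(T-m)\geq n(m+1)$.*

*Proof.* Fix $A$ such that $(e_1^\top,A)$ is observable. Let $p=(B,x(0))$ range over the unit sphere of $\mathbb R^{n(m+1)}$, and run the design. By induction on $t$, replacing $p$ by $-p$ changes the sign of $x(t)$ and leaves $u(t)$ unchanged. Hence the sets $P_j:=\{p\mid x_{[0,T-1]}\in\Omega_j\}$ are symmetric. A second induction shows that $x(t)$ and $u(t)$ are continuous on each $P_j$. Put
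$$F(p):=\begin{bmatrix}e_1^\top X_{[0,T-1]}\\ U_{[0,T-1]}\end{bmatrix}.$$
By Lemma 4 and Proposition 1(c), $\mathcal W_T=\mathcal R(A,[B\ \ x(0)])\times\mathbb R^m$. The first factor is a nonzero $A$-invariant subspace, so by observability it is not contained in $\ker e_1^\top$. Thus $F(p)$ has rank $m+1$. Now apply Lemma 5 with $r=m$ and $s=T$. ∎

### 3.2 A design that uses $N$ signals

Let $L:=\lceil n(m+1)/N\rceil$. We define rooted trees $\mathcal T_j$ with $j$ leaves. The tree $\mathcal T_1$ is a path of $L$ edges. For $j\geq2$, the tree $\mathcal T_j$ is a path of $2n-1$ edges with copies of $\mathcal T_{\lceil j/2\rceil}$ and $\mathcal T_{\lfloor j/2\rfloor}$ attached at its end.

Let $\mathcal T$ be a path of $m$ edges, called the *stem*, followed by $\mathcal T_N$. A path from the root to a leaf has at most $\lceil\log_2N\rceil$ forks and at most
$$m+L+(2n-1)\lceil\log_2N\rceil \tag{1}$$
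edges.

An *input labeling* assigns a vector in $\mathbb R^m$ to each of the $E$ edges of $\mathcal T$. The experiment walks down the tree. It measures the state at each vertex and applies the input on the edge that it takes next.

An *obstruction* to an input labeling is an assignment of states to the vertices such that every path from the root to a leaf carries consistent, unsaturated data. Different paths may be explained by different systems. This freedom reflects the fact that the system is still unknown at a fork.

**Lemma 7.** *If an input labeling has no obstruction, then the decisions at the forks can be made so that the resulting design is $\Sigma_{\rm cont}$-universal for identification. The design has length (1) and uses $N$ signals.*

*Proof.* A *position* is a vertex $v$ together with consistent states on the path from the root to $v$. Call it *bad* if states can be assigned to the descendants of $v$ such that all root-to-leaf paths through $v$ carry consistent, unsaturated data. By hypothesis, no position at the root is bad.

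Suppose that a position at an inner vertex is not bad. Then there is an outgoing edge for which no consistent next state gives a bad position. Otherwise, we could choose a bad continuation for each outgoing edge and combine the assignments on the disjoint subtrees below them. The design takes such an edge. On inconsistent histories it takes any edge.

Every run thus reaches a leaf in a position that is not bad, so its data are saturated. Append zero inputs up to length (1). The data remain saturated by Proposition 1(c), and Lemma 4 applies. ∎

The next lemma is the main step. An idle edge imposes equations on the inputs, whereas a closing edge supplies free parameters with which an obstruction may satisfy them. The paths of length $2n-1$ ensure that the equations outnumber the parameters.

**Lemma 8.** *Almost every input labeling in $\mathbb R^{mE}$ has no obstruction.*

*Proof.* We may assume that the $m$ inputs on the stem are linearly independent. An obstruction determines spaces $\mathcal V_v,\mathcal W_v$ and a defect $\delta_v$ at each vertex $v$. The defect does not increase along a path, so $\delta_v\geq1$ everywhere.

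The *pattern* of an obstruction records the type of each edge and whether the root state is zero. There are finitely many patterns, and each determines all $\dim\mathcal V_v$ and $\delta_v$. Give an edge leaving $v$ the *weight* $\delta_v$ if it is idle, $0$ if it is expanding, and $-n$ if it is closing. Let $\omega$ be the sum of all weights.

*Step 1: every obstruction has $\omega>0$.* No edge of the stem is idle, so $\dim\mathcal W_v=m$ at its end. Also, $\dim\mathcal W_v\leq n+m-1$ at every vertex. Hence a downward path below the stem has at most $n-1$ non-idle edges.

We claim that a copy of $\mathcal T_j$ whose root has defect $\delta$ has total weight at least
$$j(L+1)-n\delta. \tag{2}$$
For $j=1$, there are at least $L-n+1$ idle edges and at most $\delta-1$ closing edges. The weight is thus at least $L-n+1-n(\delta-1)$, which equals (2).

For $j\geq2$, let $\delta'$ be the defect at the first fork. The initial path has at least $n$ idle edges, each of weight at least $\delta'$, and exactly $\delta-\delta'$ closing edges. Applying the induction hypothesis to both subtrees gives a weight of at least
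$$n\delta'-n(\delta-\delta')+j(L+1)-2n\delta'=j(L+1)-n\delta.$$
This proves the claim.

If the stem ends with defect $\delta$, then its weight is at least $-n(m+1-\delta)$. Together with (2), this gives $\omega\geq N(L+1)-n(m+1)>0$.

*Step 2: normalization.* Without changing the inputs or the pattern, we can arrange that the root state is $0$ or $e_1$, and that each expanding edge leaving $v$ ends in the state $e_{k+1}$, where $k=\dim\mathcal V_v$. To see this, normalize the root state by a global change of coordinates and work downwards. At an expanding edge from $v$ to $v'$, we already have $\mathcal V_v=\operatorname{span}\{e_1,\dots,e_k\}$. Take an invertible linear map that fixes this space pointwise and sends the state at $v'$ to $e_{k+1}$. Apply it to the states at $v'$ and its descendants. On each path through $v'$, this changes the coordinates of the entire trajectory. Other paths are unaffected.

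*Step 3: counting dimensions.* We use two properties of semialgebraic sets (Bochnak et al., 1998, §§2.2, 2.8, 9.3). The projection of such a set is semialgebraic and has no larger dimension. If all fibers of the projection have dimension at most $f$, then the dimension of the set exceeds that of its image by at most $f$.

Fix a pattern that occurs. Let $\mathcal S$ be the set of pairs consisting of an input labeling and a normalized obstruction with this pattern. Consistency and the edge types are rank conditions, so $\mathcal S$ is semialgebraic. Order the edges so that each follows its ancestors. Let $\mathcal S_i$ be the projection of $\mathcal S$ onto the inputs and end states of the first $i$ edges. The set $\mathcal S_0$ is a point. Suppose that edge $i$ leaves $v$, and consider a fiber of $\mathcal S_i\to\mathcal S_{i-1}$.

- If the edge is closing, the fiber has dimension at most $m+n$.
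- If it is expanding, the end state is prescribed, so the dimension is at most $m$.
- If it is idle, the state at $v$ lies in the span of the earlier states. Hence $\mathcal W_v$ projects onto $\mathcal V_v$, and the input lies in an affine space of dimension $\dim\mathcal W_v-\dim\mathcal V_v=m-\delta_v$. The input determines the end state.

In each case, the dimension of the fiber is at most $m$ minus the weight of the edge. Therefore $\dim\mathcal S\leq mE-\omega<mE$, and the projection of $\mathcal S$ to $\mathbb R^{mE}$ has measure zero. Taking the union over all patterns completes the proof. ∎

### 3.3 The length of the experiment

We can now combine the two bounds.

**Theorem 9.** *For all $n,m,N\geq1$,*
$$m+\Big\lceil\frac{n(m+1)}N\Big\rceil\ \leq\ T_N(n,m)\ \leq\ \bar T_N(n,m)\ \leq\ m+\Big\lceil\frac{n(m+1)}N\Big\rceil+(2n-1)\lceil\log_2N\rceil .$$
*The upper bound is achieved by a design that makes at most $\lceil\log_2N\rceil$ binary decisions per run.*

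*Proof.* The first inequality is Proposition 6. The last inequality and the final assertion follow from Lemmas 7 and 8.

For the middle inequality, let $\pi$ be universal and use $N$ signals. Put $\tilde\pi_t(x_{[0,t]}):=\pi_t(\sigma x_{[0,t]})$, where $\sigma$ is the sign of the first nonzero entry of $x_{[0,t]}$, and $\sigma=1$ if there is none. Along a trajectory, the final value of $\sigma$ can be used at all times, since it differs from an earlier value only when the earlier history is zero. So if $\tilde\pi$ produces $(u,x)$ from $(A,B)$, then $\pi$ produces $(u,\sigma x)$ from $(A,\sigma B)$. By Lemma 4, $\tilde\pi$ is universal. It uses $N$ signals, and their preimages are symmetric branches. ∎

Three consequences are worth stating. First, $T_1(n,m)=nm+n+m$, so continuous sign-invariant feedback saves nothing. Second, the ratio of the two bounds is at most $1+2N\lceil\log_2N\rceil/(m+1)$. They therefore agree asymptotically, uniformly in $n$, when $N\log N=o(m)$. Third, taking $N=m+1$ shows that $\lceil\log_2(m+1)\rceil$ bits of feedback suffice for the length $n+m+(2n-1)\lceil\log_2(m+1)\rceil$.

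The lower bound reaches $n+m$ at $N=m+1$. The next theorem shows that exponentially many signals are in fact needed for this length. In particular, the additive term in the upper bound on $\bar T_N$ cannot be omitted.

**Theorem 10.** *For all $n,m,N\geq1$, we have $\bar T_N(n,m)\geq n+m+\min\{n,m\}-\log_2N$.*

*Proof.* Let $\pi$ be a universal design of length $T$ that uses $N$ signals. Among the signals that agree with $u_{[0,t-1]}$, let $u^*(t)$ be a most frequent value at time $t$. Call $t$ a *deviation* if $u(t)\neq u^*(t)$. Each deviation at least halves the number of agreeing signals, so a run has at most $\log_2N$ deviations.

We construct a consistent run. Call $t\leq T$ *free* if $t=0$ or step $t-1$ is not idle. At a free time we may choose $x(t)$. The choice is *old* if $x(t)\in\mathcal V_{t-1}$, and *new* otherwise. We use the following rules.

1. If $t<T$, fewer than $m$ old choices have been made, and $u^*(t)\in\operatorname{im}U_{[0,t-1]}$, choose $x(t)$ such that $(x(t),u^*(t))\in\mathcal W_t$. Call this old choice a *trap*.
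2. Otherwise, make a new choice if possible, and take $x(t)=0$ if not.

The defect equals $m+1$ minus the number of old choices. By Lemma 4, exactly $m+1$ old choices occur. The last is not a trap, so $\mathcal V_T=\mathbb R^n$ and $\dim\mathcal W_T=n+m$. Hence there are $n$ new choices and $T-n-m$ idle steps.

At a trap, the design either deviates or takes an idle step. If there are $m$ traps, this happens at least $m$ times. Otherwise, one of the first $m$ old choices is made by rule 2, and thus after all new choices. In that case, each of the first $n+m$ free times is preceded by fewer than $m$ old choices. At each of them, the design deviates, takes an idle step, or raises the rank of the input matrix. The last possibility occurs at most $m$ times, so the first two occur at least $n$ times. In both cases, $\log_2N+(T-n-m)\geq\min\{n,m\}$. ∎

## 4. Branching Designs for Stabilization

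The results carry over to stabilization, at the cost of one state in the lower bound.

**Theorem 11.** *Let $n\geq2$, and let $\Sigma_{\rm pk}$ be $\Sigma_{\rm cont}$ or $\Sigma_{\rm stab}$. Consider either the designs with $N$ symmetric branches or those that use $N$ signals. In each class, the least length $T$ of a design that is $\Sigma_{\rm pk}$-universal for stabilization satisfies*
$$m+\Big\lceil\frac{(n-1)(m+1)}N\Big\rceil\ \leq\ T\ \leq\ m+\Big\lceil\frac{n(m+1)}N\Big\rceil+(2n-1)\lceil\log_2N\rceil .$$

*Proof.* The designs in Theorem 9 always produce saturated data. By Proposition 1(d), they are $\Sigma_{\rm stab}$-universal for stabilization. This property implies $\Sigma_{\rm cont}$-universality for stabilization, so the upper bound follows.

For the lower bound, let $\pi$ be $\Sigma_{\rm cont}$-universal for stabilization. Restrict it to states in $\mathbb R^{n-1}\times\{0\}$, and apply it to any system with $n-1$ states. The data, padded with a zero coordinate, are consistent and have $\operatorname{rank}X_{[0,T-1]}<n$. If they were unsaturated, Lemma 3 would give a controllable system with $n$ states from which $\pi$ produces them. This contradicts Proposition 1(b). By Lemma 4, the restricted design is universal for identification in dimension $n-1$. It belongs to the same class as $\pi$, so Theorem 9 applies. ∎

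Stabilization can be strictly cheaper than identification. Take $n=m=1$, $u(0)=1$ and $u(1)=0$. If $x(1)\neq0$, the system is identified. If $x(1)=0\neq x(0)$, the gain $K=1/x(0)$ gives $A+BK=0$ for all consistent systems. If $x(0)=x(1)=0$, then $B=0$, and stabilizability makes $A$ Schur. This input is thus $\Sigma_{\rm stab}$-universal for stabilization, although $T_1(1,1)=3$. The example also shows that the necessity of persistent excitation in Shakouri et al. (2025a, Thm. 14) does not hold as stated. We have not used that assertion.

## 5. Designs Without Symmetry

We now examine the role of sign invariance. For a single input it is not needed, and the identification problem has an exact solution.

**Theorem 12.** *Let $m=1$. The least length of a design with $N$ branches, symmetric or not, that is $\Sigma_{\rm cont}$-universal for identification is*
$$n+\Big\lceil\frac{n+1}N\Big\rceil .$$
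*It is attained by a design that uses $N$ signals. In particular, no continuous design improves on the offline length $2n+1$.*

*Proof.* We begin with the construction. Let $L=\lceil(n+1)/N\rceil$ and $t_j=\min\{jL-1,n\}$ for $j=1,\dots,N$, so that $t_N=n$. Let $\tau$ be the first $t_j$ with $x(t_j)\in\mathcal V_{t_j-1}$ or $t_j=n$. Apply $u(\tau)=1$, and zero at all other times. This uses $N$ signals.

Let $\mathcal K=\mathcal R(A,x(0))$ and $k=\dim\mathcal K$. Then $k\leq\tau\leq k+L-1$ and $\mathcal W_{\tau+1}=\mathcal K\times\mathbb R$. Modulo $\mathcal K$, the next $n-k$ states are $B,AB,\dots,A^{n-k-1}B$. For a controllable system, they span $\mathbb R^n/\mathcal K$. Hence $\mathcal W_{n+L}=\mathbb R^{n+1}$.

For the lower bound, let $\pi$ be universal, with $N$ branches and length $T$. Proposition 1(a) gives $s:=T-n\geq1$. We construct state sequences that depend evenly on a point of a sphere, so that no symmetry of $\pi$ is needed.

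Identify $q\in S^n$ with $q(z)=\sum_{i=0}^nq_iz^i$, and $\mathbb R^n$ with the polynomials of degree less than $n$. For $R>0$, let $q_R$ be the real monic polynomial formed from the roots of $q$ of modulus less than $R$, counted with multiplicity. Define
$$x^q(t):=\int_0^\infty e^{-R}\,\big(z^t \bmod q_R\big)\,dR .$$
This sequence has three properties.

- It is even and continuous in $q$. Indeed, if $q'\to q$, then $q'_R\to q_R$ for all but finitely many $R$, by Rouché's theorem. The coefficients of the remainder are bounded by a polynomial in $R$, uniformly in $q$, so dominated convergence applies.
- It satisfies $\sum_iq_ix^q(t+i)=0$ for all $t$, because $q_R$ divides $q$.
- With $k=\deg q$, the vectors $x^q(0),\dots,x^q(k-1)$ are independent. For $t<k$, the remainder is $z^t$ if $\deg q_R>t$, which holds for all large $R$. Otherwise its degree is less than $t$. So $x^q(t)$ has degree exactly $t$.

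Put $u^q(t):=\pi_t(x^q_{[0,t]})$. Let $F(q)\in\mathbb R^{1\times s}$ have the entries $\sum_iq_iu^q(t+i)$ for $t=0,\dots,s-1$. The map $F$ is odd, and it is continuous on each of the symmetric sets $\{q\mid x^q_{[0,T-1]}\in\Omega_j\}$.

Suppose that $F(q)=0$. On the span of the states, define linear maps $G$ and $K$ by $Gx^q(t)=x^q(t+1)$ and $Kx^q(t)=u^q(t)$ for $t<k$. The recurrences extend both identities to all $t<k+s$. The map $G$ is cyclic. Extend it to a cyclic map on $\mathbb R^n$ by adding simple real eigenvalues that are not roots of $q$, and extend $K$ arbitrarily.

Let $B$ be a cyclic vector of $G$. Then $(G-BK,B)$ is controllable. Under $\pi$ and from $x^q(0)$, it reproduces $(u^q,x^q)$ during the first $k+s$ steps. Thus $\dim\mathcal W_{k+s}\leq k$, and $\dim\mathcal W_T\leq k+(T-k-s)=n$. This contradicts universality. Hence $F$ never vanishes, and Lemma 5 with $r=0$ gives $Ns\geq n+1$. ∎

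With many inputs the situation changes. Even an affine feedback can then beat the symmetric bound.

**Proposition 13.** *There is a design of length $m+n^2+2n$, with every $\pi_t$ affine, that is $\Sigma_{\rm cont}$-universal for identification. For $m>n+1$, this length is less than $T_1(n,m)$.*

*Proof.* Let $v$ be an $\mathbb R^n$-valued signal of length $n^2+2n$ that is persistently exciting of order $n+1$. For example, take $e_1,\dots,e_n$ with blocks of $n$ zeros before, between and after them. Apply $u(t)=e_{t+1}$ for $t<m$. Put $S:=X_{[0,m-1]}$, and then apply $u(m+t)=S^\top v(t)$.

Let $(\xi,\eta)$ be orthogonal to $\mathcal W_T$. The first $m$ samples give $\eta=-S^\top\xi$. The remaining samples satisfy $\xi^\top x(m+t)+(S\eta)^\top v(t)=0$. They form an experiment on $(A,BS^\top)$ with input $v$, which is saturated by Proposition 1(c). Hence $S\eta=0$, and $\xi$ is orthogonal to $x(m),\dots,x(T)$. Now $\eta^\top\eta=-\xi^\top S\eta=0$, so $\eta=0$ and $S^\top\xi=0$. Therefore $(\xi,\eta)$ is orthogonal to $\mathcal V_T\times\mathbb R^m$. The data are saturated, and Lemma 4 applies. ∎

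## 6. Conclusions and Discussion

In Sections 3 and 4, we have measured the advantage of online experiment design in terms of its branches. For sign-invariant designs, $N$ branches can at best divide the term $n(m+1)$ of the identification length by $N$. Selecting among $N$ precomputed signals achieves this up to $O(n\log N)$ samples. When $N\log N=o(m)$, continuous sign-invariant feedback within the branches therefore gives no asymptotic improvement.

In Section 5, we have solved the single-input identification problem exactly without symmetry. We have also seen that symmetry matters when $m>n+1$.

Three questions remain open. The first is the exact length for $m\geq2$ and $N\geq2$. Our bounds can differ by a factor of order $\log m$ when $N$ is comparable to $m$ or larger. The second is the least length of a continuous multi-input design without symmetry. The third is computational. The inputs in Section 3.2 can be drawn at random, and the decisions in Lemma 7 are given by semialgebraic conditions, but we have not shown that these conditions can be checked efficiently or tolerate noise.
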